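# Nonconvergence of Lloyd iteration for the uniform law on a planar convex body

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lloyd iteration with constant density on a convex planar domain is the basic method for computing centroidal Voronoi tessellations. We show that it need not converge. For every finite $\ell\ge2$ and every sufficiently large odd $k$, we construct a positively curved planar body with $C^\ell$ boundary and an exact $k$-site orbit whose cluster set is an arc of stationary configurations. The orbit fails to converge even up to rigid motion and relabelling. The body is within $O(k^{-2})$ of the disc, and its boundary is smooth except at two points. The construction tunes the boundary where Voronoi edges meet it. In the opposite direction, two-site iteration converges for every planar log-concave density, from every start whose cells have positive mass. That result needs no symmetry or smoothness.

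## 1 The question and the result

Given a probability density and $k$ distinct sites, the Lloyd map $T$ replaces each site by the centroid of its Voronoi cell. A configuration is stationary if $T$ fixes it. Its cells then form a centroidal Voronoi tessellation [3]. We ask whether every orbit has a single limit when the law is uniform on a planar convex body.

**Theorem 1 (An arc of limits in the plane).** *Fix an integer $\ell\ge2$. For every sufficiently large odd $k$ there is a convex body $K\subset\mathbb R^2$ whose boundary is $C^\ell$, has strictly positive curvature, and is $C^\infty$ except at two points. It lies between the regular $(k-1)$-gons inscribed in and circumscribed about the unit circle.*

*For the uniform law on $K$, some configuration of $k$ distinct interior sites has a nonconvergent Lloyd orbit. Along this orbit the distances between sites and the areas of cells are bounded below. Its cluster set is a nondegenerate arc of stationary configurations, and these are not all congruent.*

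The number of sites depends on $\ell$, and the limiting configurations are saddles of the quantization energy. We do not decide whether a planar convex example can have $C^\infty$ boundary, or a set of nonconvergent starts of positive measure. Theorem 6 shows that two sites never suffice.

### Relation to convergence results

Du, Emelianenko and Ju [2, Sec. 5] list global convergence in higher dimensions among their open questions. Emelianenko, Ju and Rand [4] show that orbits on bounded convex domains with positive density approach the stationary set, and ask when there is a single limit. Portales, Cazelles and Pauwels [9, Thm. 2.3] obtain a single limit for globally subanalytic densities with compact convex support. This covers uniform laws on convex polygons and on convex bodies with analytic boundary. By Theorem 1, no finite order of differentiability can replace their hypothesis, even in the plane with constant density.

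The closest earlier work is [11]. It constructs nonconvergent two-site orbits on smooth convex bodies in every dimension $n\ge3$. In the plane it proves convergence from antipodal starts, for centrally symmetric laws with a $C^2$ angular moment. We borrow its strategy of choosing the source to produce a desired motion. Its tool is inversion of the cosine transform, which prescribes a function on $\mathbb S^{n-1}$. A planar boundary supplies only a function of one variable, whereas a nonconvergent orbit needs two degenerate directions.

The fact that one degenerate direction is harmless goes back to Hale and Raugel [5]. We combine it with log-concavity in Theorem 6. The use of log-concavity for one-dimensional Lloyd iteration is classical; see Kieffer [7]. Winding descent sequences for general smooth objectives, and the gradient-inequality argument used in Section 4, appear in Absil, Mahony and Andrews [1].

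**How the construction arose.** Put one site at the centre of the disc and many sites on a circle around it. The ring resembles a discretized principal curve [6], and sliding sites along it costs little energy. Flattening the boundary between consecutive Voronoi edges lowers that cost. The first Fourier mode becomes neutral when about 95 percent of each circular segment has been removed, so convexity survives. The many points where edges meet the boundary then let us flatten the energy to high order along an arc. Two of those points do not move along the arc. Small oscillations of the boundary there act like the escapement of a clock: the orbit can approach the arc only by travelling back and forth beside it.

## 2 From boundary germs to a degenerate tessellation

For a density $f$ put $E(y)=\frac12\int\min_i|x-y_i|^2f(x)\,dx$. Let $m_i$ be the cell masses, $M(y)$ the corresponding block diagonal matrix, and $F_{ij}$ the edge between cells $i$ and $j$. We use the classical identities [3, 8]

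$$T(y)=y-M(y)^{-1}\nabla E(y),\tag{1}$$

$$D^2E[v,v]=\sum_i m_i|v_i|^2-\sum_{i<j}\frac1{|y_i-y_j|}\int_{F_{ij}}\big[(x-y_i)\cdot v_i-(x-y_j)\cdot v_j\big]^2f\,ds.\tag{2}$$

A constant factor in $f$ does not affect $T$, so in Sections 2 and 3 we take $f=1_K$.

Let $N=k-1$ be large and even. Put $\alpha=\pi/N$, $e(\varphi)=(\cos\varphi,\sin\varphi)$ and $e^\perp(\varphi)=e(\varphi+\pi/2)$. For $j\in\mathbb Z/N$ set

$$\varphi_j=(2j-1)\alpha,\qquad \psi_j=2j\alpha,\qquad P_j=e(\psi_j).$$

The configuration $y^*$ has one site at the origin and ring sites $y_j=Re(\varphi_j)$. The central cell is a regular $N$-gon of inradius $R/2$. The edge between $y_j$ and $y_{j+1}$, which we call a spoke, starts at radius $r_\alpha=R/(2\cos\alpha)$ and runs to $P_j$. Every Voronoi vertex has degree three.

For $\lambda\in[1/2,1]$, view each arc $P_{j-1}P_j$ of the unit circle as a graph over its chord, and multiply its height by $1-\lambda$. Call the resulting body $K_\lambda$. The part removed from the $j$th sector has area $\mu$ and first moment $De(\varphi_j)$, where both $\mu$ and $D$ equal $\frac23\lambda\alpha^3+O(\alpha^5)$. A ring cell has area $m=\alpha-\mu-\frac14R^2\tan\alpha$. Thus $y^*$ is stationary exactly when

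$$mR=\tfrac23\sin\alpha-D-\tfrac1{12}R^3\tan\alpha.\tag{3}$$

After division by $\alpha$ this reads $R^3-6R+4=O(\alpha^2)$. We take the root $R=R_0+O(\alpha^2)$ with $R_0=\sqrt3-1$, and put $r_0=R_0/2$.

Near $P_j$ write $x=P_j+s\,e^\perp(\psi_j)-t\,e(\psi_j)$. Then

$$\tfrac12|x-y_j|^2-\tfrac12|x-y_{j+1}|^2=d_j\,(s-\sigma_j-\eta_jt),$$

with $d_j,\sigma_j,\eta_j$ analytic in $y$. At $y^*$ we have $d_j=d:=2R\sin\alpha$ and $\sigma_j=\eta_j=0$.

A *germ* is a $C^2$ function $h$ near $0$, smooth for $s\ne0$, with $h(0)=h'(0)=0<h''(0)$. The unit circle has germ $h_\circ(s)=1-\sqrt{1-s^2}$. Let $\Phi_h(\sigma,\eta)$ be the integral of $|\sigma+\eta t-s|$ over the curved triangle bounded by $t=0$, $t=h(s)$ and $s=\sigma+\eta t$. If $\bar s$ solves $\bar s=\sigma+\eta h(\bar s)$ and $\bar h=h(\bar s)$, then

$$\Phi_h=\int_0^{\bar s}\Big[(\sigma-s)h+\frac{\eta h^2}2\Big]ds+\frac{\eta^2\bar h^3}6,\qquad D^2\Phi_h=\begin{pmatrix}\bar h&\bar h^2/2\\ \bar h^2/2&\bar h^3/3\end{pmatrix}.\tag{4}$$

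Both $\Phi_h$ and its gradient vanish on $\sigma=0$.

**Lemma 2 (Realization of germs).** *Let $\lambda<1$ and let $h_j$ be germs. There is a positively curved convex body $K$, between the two regular $N$-gons, whose boundary is $t=h_j(s)$ near $P_j$ and is smooth elsewhere. In each sector it has the area and first moment of $K_\lambda$. Near $y^*$, up to an additive constant,*

$$E=E_{\rm disc}+\sum_j\Big(De(\varphi_j)\cdot y_j-\frac\mu2|y_j|^2\Big)+\sum_jd_j\,(\Phi_{h_j}-\Phi_{h_\circ})(\sigma_j,\eta_j).\tag{5}$$

*The neighbourhoods can be chosen uniformly for germs whose second derivatives have common positive upper and lower bounds on a fixed interval.*

*Proof.* Over a chord, $\partial K_\lambda$ is the graph of a function $g$ with $g''<0$. Over the same chord the two prescribed germs are strictly concave graphs, and they leave its ends more steeply than $g$. For small $\delta>0$, each crosses $g+\delta$ transversally at distance comparable to $\delta$ from its end. Follow the germs up to these crossings and $g+\delta$ between them. Round the two corners, keeping the second derivative negative.

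This changes the area and first moment by $O(\delta)$. The differentials of these three quantities span the same space as integration against $1$, the chord coordinate and $g$. These functions are independent on the middle third of the chord. Three bump functions supported there, with coefficients $O(\delta)$, therefore restore the moments and preserve strict concavity.

The difference $1_K-1_{\rm disc}$ is supported in the triangles between the two polygons. In the $j$th triangle the nearest site is $y_j$, except between a spoke of $y^*$ and the corresponding displaced bisector. Assigning the whole triangle to $y_j$ gives the first sum in (5). On the exceptional wedge near $P_j$ the integrand must be lowered by $d_j|s-\sigma_j-\eta_jt|$. This gives the second sum. $\square$

The same comparison expresses the cell areas through $\partial_\sigma\Phi_{h_j}$. For fixed $N$ and $\lambda$, the germs therefore determine $T$ near $y^*$. The point $y^*$ is stationary, and by (4) its Hessian $H$ is independent of the germs.

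Below, the *mirror* is reflection in the horizontal axis, with the induced relabelling of sites.

**Lemma 3 (Two neutral directions).** *For all large even $N$, some $\lambda\in(1/2,1)$ makes $V=\ker H$ two-dimensional. It has a basis $v_\theta,v_z$, respectively even and odd under the mirror, such that*

$$D\sigma_j[\theta v_\theta+zv_z]=\theta\sin\psi_j+z\cos\psi_j,\qquad Dd_j[v_\theta]=\chi\cos\psi_j,\quad\chi\ne0.\tag{6}$$

*The matrix $DT(y^*)$ is diagonalizable with positive eigenvalues, and its eigenspace for $1$ is $V$.*

*Proof.* Rotational symmetry splits $H$ by frequency $0\le n\le N/2$. Insert

$$v_j=\rho\cos(n\varphi_j)\,e(\varphi_j)+\tau\sin(n\varphi_j)\,e^\perp(\varphi_j)$$

into (2). At radius $r$ on the $j$th spoke the bracket equals

$$2\sin(n\psi_j)\big[(r\cos\alpha-R)\rho\sin n\alpha+r\tau\sin\alpha\cos n\alpha\big].\tag{7}$$

After division by $N/2$, the inner edges subtract $\frac14R^2\tan\alpha\,\rho^2+\frac1{12}R^2\tan^3\!\alpha\,\tau^2$. Using (3), we obtain the form $A_n\rho^2+2B_n\rho\tau+C_n\tau^2$ with

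$$\begin{aligned}
A_n&=m-\frac{R^2}4\tan\alpha-\frac{2\sin^2n\alpha}{R\sin\alpha}\int_{r_\alpha}^1(r\cos\alpha-R)^2\,dr,\\
B_n&=-\frac{\sin2n\alpha}R\int_{r_\alpha}^1r(r\cos\alpha-R)\,dr,\\
RC_n&=\tfrac23(1-r_\alpha^3)\sin\alpha\,\sin^2n\alpha-D.
\end{aligned}$$

A phase shift gives a second copy of this block when $0<n<N/2$. For $n=0$ and $n=N/2$, the constant and alternating displacements give one diagonal copy.

Since $\int_{r_0}^1r(r-R_0)\,dr=0$, for each fixed $n$ we have, uniformly in $\lambda$,

$$\frac{A_n}\alpha\to c_0-c_1n^2,\qquad B_n=O(\alpha^3),\qquad \frac{C_n}{\alpha^3}\to\frac2{3R_0}\big((1-r_0^3)n^2-\lambda\big).\tag{8}$$

Here $c_0=\sqrt3-1$ and $c_1=\frac72\sqrt3-6$, so $9c_1<c_0<16c_1$. Also $r_0^3=0.049\ldots$. The blocks $n=0,2,3$ are therefore invertible. For $4\le n\le N/2$ we have $A_n\le A_4<0<C_2\le C_n$, so those blocks have negative determinant.

For $n=1$ the central site also moves, say by $(b,0)$. This adds $\frac12R^2\tan\alpha\,b^2$ to the form. It also replaces $\rho,\tau$ by $\rho+b,\tau+b$ in the inner-edge terms. The $(\rho,b)$ block divided by $\alpha$ tends to the positive definite matrix

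$$\begin{pmatrix}c_0-c_1&-r_0^2\\-r_0^2&r_0^2\end{pmatrix}.$$

Its coupling to $\tau$ is $O(\alpha^3)$, so its Schur complement is $C_1+O(\alpha^5)$. By (8) and continuity, this vanishes at some $\lambda=1-r_0^3+o(1)$. The null vector has $\rho,b=O(\alpha^2)\tau$.

Normalize it by $(\cos\alpha-R)\rho+\tau\cos\alpha=R$ and call it $v_\theta$. Let $v_z$ be its quarter-period phase shift. Dividing (7) at $r=1$ by $d$ gives the first identity in (6). Direct differentiation gives the second, with $\chi=(\rho+\tau)\sin2\alpha$.

Finally, $DT(y^*)=M^{-1}(M-H)$, and $M-H$ is the edge form in (2). If that form vanishes on a vector, the inner edges force $\rho=\tau=0$ for $n\ne1$ and $\rho=\tau=-b$ for $n=1$. Then (7) forces $b=0$. So $M-H$ is positive definite, which proves the last assertion. $\square$

Fix this $\lambda$. Use the chart $y_j=(R+\rho_j)e(\varphi_j+u_j)$, with central site $b\in\mathbb R^2$. The symmetries act orthogonally in this chart. Write a point of the chart as $\theta v_\theta+zv_z+w$ with $w\perp V$, and solve $\partial_wE=0$ for $w$. For smooth germs this gives a smooth surface $Y(\theta,z)$ tangent to $V$ at $y^*$. Define the reduced energy

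$$Z(\theta,z)=E(Y(\theta,z))-E(y^*).$$

**Lemma 4 (The neutral curvature is positive).** *For all large even $N$ there is $\kappa>0$ such that the germs $h_j(s)=\kappa s^2/2$ give $Z=O(|(\theta,z)|^5)$.*

*Proof.* Start with the germs $h_\circ$. Then $Z$ is invariant under rotation by $2\alpha$ and has no quadratic part. Its Taylor polynomial of degree four is therefore $q_N(\theta^2+z^2)^2$. By (4)–(6), changing the germs to $\kappa s^2/2$ adds

$$\frac{(\kappa-1)d}{24}\sum_j(\theta\sin\psi_j+z\cos\psi_j)^4=\frac{(\kappa-1)Nd}{64}(\theta^2+z^2)^2.$$

Since $Nd\to2\pi R_0$, it suffices to prove $q_N=O(\alpha^2)$. Elimination of $w$ gives

$$q_N=\tfrac1{24}D^4E[v_\theta^4]-\tfrac12\langle L,H^{-1}L\rangle,\qquad L=\tfrac12D^3E[v_\theta,v_\theta,\cdot].\tag{9}$$

By symmetry $L$ has only frequencies $0$ and $2$. We may thus take $u_j=u(\varphi_j)$ and $\rho_j=\rho(\varphi_j)$, where $u,\rho$ are trigonometric polynomials of degree at most two. We use their coefficients as coordinates and put $\xi=(\rho,b)$. The dimension is now independent of $N$. All bounds below concern derivatives of fixed order at the origin.

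The second sum in (5) is zero, and the first is $O(\alpha^2)$ with all its derivatives. The derivatives of $E_{\rm disc}$ are bounded uniformly in $N$. To see this, tile the disc by $N$ pieces, each consisting of a ring cell and the triangle joining its inner edge to the origin. After division by $\alpha$, the equations of the two spokes extend analytically to $\alpha=0$, where the two lines coincide. Their intersections with the inner edge and the circle remain transversal. The energy of a piece is therefore analytic in $\alpha$, $\varphi_j$, $R$ and the coordinates, and vanishes at $\alpha=0$.

Better bounds hold on $\xi=0$, where the spokes are radial. The half-gaps $\beta_j=\alpha+(u_{j+1}-u_j)/2$ sum to $\pi$, and they and their derivatives are $O(\alpha)$.

* We have $E_{\rm disc}=2\sum_jF(\beta_j)$, where the half-sector energy $F$ is odd and analytic. The linear terms sum to a constant, and the rest is $O(\alpha^2)$.
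* The derivative in $\rho_j$ is $S(\beta_{j-1})+S(\beta_j)$, where $S(\beta)=\frac12R\beta-\frac13\sin\beta-\frac1{12}R^3\tan\beta$. Since $S'(0)=O(\alpha^2)$, it is $O(\alpha^3)$.
* The derivative in $b$ is minus the first moment of a polygon circumscribed about the circle of radius $R/2$. Only the $N$ corners outside that circle contribute, each to order $\beta_j^3$.

These bounds persist under differentiation in $u$. Hence, in the coordinates $(u,\xi/\alpha)$, the derivatives of $\alpha^{-2}E$ of orders two to four are bounded uniformly in $N$. In those coordinates $v_\theta$ is bounded. By (8), the Hessian of $\alpha^{-2}E$ has a uniformly bounded inverse on frequencies $0$ and $2$. Formula (9) now gives $q_N=O(\alpha^2)$. $\square$

**Lemma 5 (Flatness along an arc).** *Let $J\ge3$ and $p=2J-1$. For all large even $N>4J$ there are smooth germs, with $h_{-j}(s)=h_j(-s)$, such that $Z(\theta,z)=O(z^{p+1})$ on a neighbourhood of the origin.*

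*Proof.* Start from Lemma 4. We change only $h_1,\dots,h_J$ and their mirror images, so $Z$ remains even in $z$.

Adding $as^{q-2}$ to $h_j$, with $q\ge5$, leaves the terms of $Z$ of degree below $q$ unchanged. In degree $q$ it adds

$$\frac{ad}{q(q-1)}\big[(\theta\sin\psi_j+z\cos\psi_j)^q+(\theta\sin\psi_j-z\cos\psi_j)^q\big].\tag{10}$$

The numbers $\cot^2\psi_1,\dots,\cot^2\psi_J$ are distinct. By the Vandermonde determinant, these polynomials span the forms of degree $q$ that are even in $z$, for every $q\le p$. For $q=p$ they form a basis. Choosing Taylor coefficients successively, we make $Z$ vanish through degree $p$ at the origin.

Keeping those coefficients, we next arrange the $J$ equations

$$\partial_\theta^{\,p-2i}\partial_z^{\,2i}Z(\theta,0)=0,\qquad0\le i<J,\tag{11}$$

for all small $\theta$. They reduce to an ordinary differential equation in $\theta$. Its state consists of a mirror-symmetric configuration $y$ and, for $1\le j\le J$, variables representing

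$$\bar s_j,\qquad \int_0^{\bar s_j}(h_j,\ sh_j,\ h_j^2)\,ds,\qquad h_j(\bar s_j),\dots,h_j^{(p-3)}(\bar s_j).$$

Regard the values $h_j^{(p-2)}(\bar s_j)$ as $J$ further unknowns.

By (4) and (5), the derivatives of $E$ at $y$ through order $p$ are explicit smooth functions of the state and these unknowns. The unknowns enter only in order $p$. Implicit differentiation of $\partial_wE=0$ expresses $\partial_\theta Y$ and the left sides of (11) smoothly in the same variables. At the initial data (11) holds, and its Jacobian in the unknowns is invertible by (10). So (11) determines the unknowns as smooth functions of the state.

Evolve the state by

$$\dot y=\partial_\theta Y,\qquad \dot{\bar s}_j=\frac{\dot\sigma_j+h_j\dot\eta_j}{1-\eta_jh_j'},\qquad \frac{d}{d\theta}h_j^{(i)}=h_j^{(i+1)}\dot{\bar s}_j,$$

and by the chain rule for the three integrals. This smooth system has a local solution. By (6), $\dot{\bar s}_j(0)=\sin\psi_j\ne0$. We may therefore use $\bar s_j$ as the independent variable, which defines a smooth germ $h_j$ with $h_j''(0)=\kappa$.

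The equations say that the state variables are the actual derivatives and integrals of these germs. They also preserve the relations $\bar s_j=\sigma_j+\eta_jh_j(\bar s_j)$ and $\partial_wE=0$. Hence $y(\theta)=Y(\theta,0)$ for the new germs, and (11) holds.

Integrating (11) from $\theta=0$ gives $\partial_z^{2i}Z(\theta,0)=0$ for $i<J$. The odd derivatives vanish by symmetry. $\square$

## 3 An orbit sweeping the arc

*Proof of Theorem 1.* Choose $J\ge3$ with $p-3\ge\ell$, and take $E$ and $Y$ from Lemma 5. The surface $Y$ stays fixed from now on. Along it, $\nabla E=O(|z|^p)$.

**The two fixed endpoints.** The spokes with indices $0$ and $*=N/2$ lie on the mirror axis. Reverse the coordinate $s$ at $P_*$. By symmetry and (6), for $j\in\{0,*\}$,

$$\sigma_j(Y)=a_j(\theta)z+O(z^2),\qquad d_j(Y)=d_j(\theta)+O(z),$$

with $a_j(0)=1$, $d_j(0)=d$ and $d_0'(0)-d_*'(0)=2\chi$. Put $\zeta=p(1+i)$. Then

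$$d_0(\theta)a_0(\theta)^\zeta-d_*(\theta)a_*(\theta)^\zeta=\gamma\theta+O(\theta^2),\qquad \gamma=2\chi+\zeta d\,\big(a_0'(0)-a_*'(0)\big).$$

Since $\chi$ is real and nonzero while $\zeta$ is not real, $\gamma\ne0$.

Choose a smooth $\pi$-periodic function $P$ such that

$$P(\omega)\ge-|\sin\omega|,\qquad P(\pi/8)=-\sin(\pi/8),\qquad P\ge4\ \text{ off }\ (\pi/12,\pi/6)+\pi\mathbb Z.$$

For $s>0$ and a small parameter $\varepsilon$, define

$$G_*(s)=-\operatorname{Im}\frac{s^\zeta}{\gamma\zeta},\qquad G_0(s)=-G_*(s)+\frac\varepsilon d\int_0^sP(p\log t)\,t^{p-1}\,dt.$$

Set both functions to zero for $s\le0$. For $s>0$ each is $s^p$ times a smooth periodic function of $\log s$.

Replace $h_j$ by $h_j+G_j''$ for $j\in\{0,*\}$. The new germs are $C^{p-3}$ and smooth away from zero. They have uniformly positive curvature on a fixed interval. Lemma 2 gives a body $K$ with the geometric properties in the theorem. Write $\tilde E$ and $\tilde T$ for its energy and Lloyd map. On a fixed neighbourhood of $y^*$, the map $\tilde T$ is jointly $C^3$ in $(y,\varepsilon)$. Until $\varepsilon$ is fixed below, all implied constants are independent of it.

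By (4), the change in $\partial_\sigma^2\Phi$ is $G_j''(\sigma)+O(|\sigma|^{p-1})$. The changes in the other second derivatives are $O(|\sigma|^p)$. Integrating from $\sigma=0$ shows that the change in $\Phi$ is $G_j(\sigma)$ plus a remainder. The remainder and its $\eta$-derivative are $O(|\sigma|^{p+1})$, and its $\sigma$-derivative is $O(|\sigma|^p)$. In particular,

$$\nabla\tilde E(Y)=O(|z|^{p-1}),\qquad D^2\tilde E(Y)\,DY=O(|z|^{p-2}).\tag{12}$$

Moreover, up to a constant, $\tilde Z=\tilde E\circ Y$ satisfies

$$\tilde Z=d_0(\theta)G_0(a_0(\theta)z)+d_*(\theta)G_*(a_*(\theta)z)+O(z^{p+1}).$$

The error bound persists under $\partial_\theta$ and under $z\partial_z$.

For $\varepsilon,z>0$ write $\theta=\varepsilon\vartheta$ and $\omega=p\log z$, so that $z^\zeta=z^pe^{i\omega}$. On $|\vartheta|\le3$ we obtain

$$\begin{aligned}
\partial_z\tilde Z&=\varepsilon z^{p-1}\big[P(\omega)+\vartheta\sin\omega+O(\varepsilon+z/\varepsilon)\big],\\
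\partial_\theta\tilde Z&=\frac{z^p}{\sqrt2\,p}\big[\sin(\omega-\pi/4)+O(\varepsilon+z)\big].
\end{aligned}\tag{13}$$

**The exact discrete update.** We use the centre manifold theorem [10, Thm. III.7]: at a fixed point, a $C^3$ local diffeomorphism has a locally invariant $C^3$ manifold tangent to the generalized eigenspace of the eigenvalues of modulus one. Apply it to $(y,\varepsilon)\mapsto(\tilde T(y),\varepsilon)$ at $(y^*,0)$. By Lemma 3 this gives, for each small $\varepsilon$, a locally invariant surface

$$y=Y(c)+\nu(c),\qquad c=(\theta,z),\quad \nu(c)\in V^\perp.$$

Its domain and its $C^2$ bounds are independent of $\varepsilon$. Here we use Cartesian coordinates for $y$, and a superscript $+$ denotes one update.

In the coordinates $y=Y(c)+\nu(c)+w$ with $w\in V^\perp$, invariance says that $w=0$ implies $w^+=0$. The matrix $\partial w^+/\partial w-I$ is close to a fixed invertible matrix. Hence

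$$|w|\le C|w^+-w|\le C'|\tilde T(y)-y|.$$

Taking $y=Y(c)$ and using (12) gives $\nu=O(|z|^{p-1})$. Therefore $D\nu$ vanishes on $z=0$, and $D\nu=O(|z|)$.

On the invariant surface, $c^+-c=O(|z|^{p-1})$ and

$$y^+-y=\big(DY(\theta,0)+O(|z|)\big)(c^+-c).$$

Multiply $M(y)(y^+-y)=-\nabla\tilde E(y)$ by $DY(c)^{\mathsf T}$, and expand the right side about $Y(c)$. By (12),

$$\big(\Gamma(\theta)+O(|z|)\big)(c^+-c)=-\nabla\tilde Z(c)+O(|z|^{2p-3}),$$

where $\Gamma(\theta)=DY^{\mathsf T}M\,DY$ at $(\theta,0)$. This matrix is positive definite, and the mirror makes it diagonal. Since $2p-3\ge p+2$, substituting (13) gives

$$\begin{aligned}
\omega^+-\omega&=-b_1\,\varepsilon z^{p-2}\big[P(\omega)+\vartheta\sin\omega+e_1\big],\\
\vartheta^+-\vartheta&=-b_2\,\varepsilon^{-1}z^p\big[\sin(\omega-\pi/4)+e_2\big],
\end{aligned}\tag{14}$$

with constants $b_1,b_2>0$ and $|e_1|+|e_2|\le C(\varepsilon+z/\varepsilon)$. Fix $\varepsilon$ small, and then restrict $z$, so that $|e_1|,|e_2|\le1/100$. Constants may now depend on $\varepsilon$.

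**The escapement.** Consider the windows

$$I_n=[\pi/16,\,3\pi/16]-n\pi,$$

with centres $\omega_n=\pi/8-n\pi$, and put $z_n=e^{\omega_n/p}$. Start on the invariant surface at $\vartheta=0$, $\omega=\pi/2-n_0\pi$, with $n_0$ large. All steps in (14) are then as small as we wish. The following statements hold as long as $|\vartheta|\le3$.

Between windows, and near their ends, the first bracket in (14) is at least $1/2$. There $\omega$ decreases by at least a constant times $z^{p-2}$ at each step. The orbit therefore reaches the next window $I_n$, and $\vartheta$ changes by $O(z_n^2)$ on the way. It cannot leave a window through the upper end.

Inside $I_n$ put $\vartheta_n=(-1)^n\vartheta$. There $(-1)^n\sin(\omega-\pi/4)\le-\sin(\pi/16)$, so each step increases $\vartheta_n$ by an amount comparable to $z_n^p$. If $\vartheta_n\ge3/2$, then

$$P(\omega)+\vartheta\sin\omega\ge\tfrac12\sin(\pi/16)>0.09,$$

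and the orbit leaves through the lower end within $O(z_n^{2-p})$ further steps. Thus every window is passed in finite time. During the passage, $\vartheta_n$ exceeds the larger of $3/2$ and its entry value by at most $O(z_n^2)$.

It follows by induction that

$$|\vartheta|\le\tfrac32+C\sum_{n\ge n_0}z_n^2\le2$$

at all times. The orbit remains on the invariant surface, passes every window with $n\ge n_0$, and has $z\to0$.

To pass $I_n$, some step must start very near $\omega_n$ and decrease $\omega$. At $\omega_n$ the first bracket in (14) equals $(\vartheta_n-1)\sin(\pi/8)+e_1$. That step therefore has $\vartheta_n\ge1/2$. Consequently

$$\liminf\theta\le-\varepsilon/2,\qquad \limsup\theta\ge\varepsilon/2.$$

The steps tend to zero, so the cluster set is exactly

$$\{Y(\theta,0):\ \liminf\theta\le\theta\le\limsup\theta\}.$$

Its members are stationary by (12). Along this arc, $d_0(\theta)$ is the distance between the two sites adjacent to spoke $0$. It takes an interval of values because $d_0'(0)\ne0$. A single congruence class has only finitely many distances between sites, so the members are not all congruent. The whole orbit stays near $y^*$, which gives the remaining assertions. $\square$

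## 4 The threshold for two sites

**Theorem 6.** *Let $f$ be a log-concave probability density on $\mathbb R^2$. Two-site Lloyd iteration converges from every pair of distinct sites whose cells both have positive mass. In particular, this holds for the uniform law on every planar convex body.*

*Proof.* Let $X$ have density $f$, and assume $\mathbb EX=0$. We use the standard facts that $f$ is bounded, decays exponentially, is continuous off the boundary of its support, and has log-concave marginals.

After one step the sites are distinct interior points of the support, so the iteration is always defined. Suppose a step uses a cell $A$ of mass $a$ and its complement, and produces $y_1,y_2$. The positive number

$$a(1-a)|y_1-y_2|^2=\frac{|\mathbb E[X1_A]|^2}{a(1-a)}$$

equals $\mathbb E|X|^2$ minus the squared error of that assignment. It is therefore nondecreasing along the orbit. By Cauchy–Schwarz on the smaller cell, it would tend to zero if $a$ approached $0$ or $1$. So the cell masses are bounded below, and the sites stay bounded and separated.

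Near the orbit closure every bisector meets the interior of the support. The line integrals in (2) are continuous there by dominated convergence, so $E$ is $C^2$. Along the orbit,

$$E(y)-E(Ty)\ge c|Ty-y|^2,\qquad|\nabla E(y)|\le|Ty-y|.\tag{15}$$

The cluster set $\Omega$ is thus compact and connected, and consists of critical points with a common energy $E_\infty$. Suppose that it has more than one point.

We first show that the Hessian has nullity at least two at every point of $\Omega$. Near a point of nullity at most one, the implicit function theorem places all critical points on a $C^1$ curve. The continuum $\Omega$ then contains a nondegenerate subarc of that curve, along which the nullity is still at most one. Near an interior point of the subarc, $|\nabla E|$ is at least a constant times the distance to the arc. Also $|E-E_\infty|$ is at most a constant times the squared distance. Hence $\sqrt{|E-E_\infty|}\le C|\nabla E|$ there. With (15), every iterate in this neighbourhood satisfies

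$$|Ty-y|\le C'\Big(\sqrt{E(y)-E_\infty}-\sqrt{E(Ty)-E_\infty}\Big).$$

Summing from a sufficiently late and close visit keeps the orbit in the neighbourhood and gives it finite length. This contradicts the assumption on $\Omega$.

Now fix a pair in $\Omega$. Choose coordinates in which its sites are $(\pm L,0)$, with cell masses $m_\pm$. Let $g$ be the density of the first coordinate. On the three-dimensional space of displacements $v_\pm=(\xi_\pm,\eta)$, formula (2) becomes

$$m_+\xi_+^2+m_-\xi_-^2+\eta^2-\tfrac12Lg(0)(\xi_++\xi_-)^2.\tag{16}$$

On each half-line, compare $g$ with the exponential function having the same value at zero and the same mass. By log-concavity their difference changes sign at most once, from positive to negative as we move away from zero. Comparing first moments gives

$$Lg(0)\le m_\pm,$$

with equality only if $g$ is exponential on that half-line. If either inequality is strict, (16) is positive definite, and the Hessian has nullity at most one.

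Both equalities must therefore hold at every point of $\Omega$. Then $m_\pm=1/2$, so in the original coordinates the pair is $\pm Lu$ for a unit vector $u$. Moreover $u\cdot X$ has the Laplace density $e^{-|t|/L}/(2L)$. The energy is $\frac12(\mathbb E|X|^2-L^2)$, so $L$ is constant on $\Omega$ and the directions $u$ fill an arc.

Each moment $\mathbb E(u\cdot X)^q$ is a homogeneous polynomial in $u$, and is determined by its values on that arc. Hence every marginal has the same Laplace law. The characteristic function of $X$ is then $(1+L^2|\xi|^2)^{-1}$, which is positive and not integrable on $\mathbb R^2$. But a nonnegative characteristic function of a bounded density is integrable. This contradiction proves the theorem. $\square$

Theorem 6 also covers log-concave densities on the line, by taking a product with a centred Gaussian. Together with [11], it shows that three is the first dimension in which a log-concave density admits a nonconvergent two-site orbit. For the uniform law on an interval, the update of ordered inter-ior sites is affine with spectral radius below one, for every $k$. Theorem 1 therefore shows that two is the first dimension in which a uniform law on a convex body admits a nonconvergent orbit.

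## 5 Verification

The proofs have not been formalized and use no numerical experiments. Their numerical inputs are elementary inequalities for $c_0$, $c_1$ and $r_0$, all of which lie in $\mathbb Q(\sqrt3)$. We have not computed how large $k$ must be.

## Use of artificial intelligence

An AI system developed the arguments and wrote this manuscript, starting from [11]. It has had no independent human review.
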